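\documentclass[onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\thb}{\bm{\theta}}
\newcommand{\xb}{\bm{x}}
\newcommand{\zb}{\bm{z}}
\newcommand{\bb}{\bm{b}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\rb}{\bm{r}}
\newcommand{\Jb}{\bm{J}}
\newcommand{\CR}{\mathrm{cr}}
\newcommand{\LC}{\mathrm{lc}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\MLC}{\mathrm{MMSE}_{\mathrm{lc}}}
\newcommand{\TB}{\mathrm{TBCRB}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Sharp Converse to the Tighter Bayesian Cramér-Rao Bound with Side Information}
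\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the tighter Bayesian Cramér-Rao bound (TBCRB), the Fisher information of the posterior is inverted before averaging over the observations. Unlike the classical bound, the TBCRB can increase when side information is appended to the data, and it remains a lower bound on the minimum mean-square error (MMSE) of the original problem. We determine how much can be gained in this way. For every Bayesian model with a finite-dimensional parameter, and every square-integrable scalar function of that parameter, the supremum of the TBCRB over all side information lies between $M/9$ and $M$. Here $M$ is the largest mean posterior variance that side information can leave on log-concave posteriors. Both constants are optimal. In particular, if the posterior is log-concave, the root MMSE is at most three times the root of the optimized bound, in every dimension, at every sample size, and with no smoothness assumption. The side information used depends on the model and on the function to be estimated. When a scalar parameter is itself estimated, an explicit integral gives the optimized bound within the same factor of nine. For the delay of a rectangular pulse in white Gaussian noise, with a long uniform prior, we deduce that the optimized bound has a threshold, and that it lies at least 8.7~dB below that of the MMSE.
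\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Background on the tightness of Bayesian lower bounds}

The minimum mean-square error (MMSE) of a Bayesian estimation problem is seldom available in closed form, so estimators are usually compared with a lower bound instead \cite{VTB07}. The standard choice is the Bayesian Cramér-Rao bound (BCRB) \cite{VT68}, the simplest member of the Weiss-Weinstein family \cite{WW88}. Such a comparison is informative only if the bound is close to the MMSE, and the covariance inequality behind the BCRB gives no guarantee of this kind.

Chaumette and Fritsche \cite{CF18} improved each bound of the family by applying the covariance inequality under the posterior and averaging afterwards. Bacharach, Fritsche, Orguner and Chaumette \cite{BFOC19} extended the construction to vector parameters and proposed the resulting tighter BCRB (TBCRB) as the reference for Bayesian efficiency. They described the scalar models in which it is attained, and showed that it is asymptotically attained in a variance estimation problem where the BCRB is not. This raises a general question. How close to the MMSE can one come with the Fisher information of a posterior, in a given model and at a given sample size?

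Other work on tightness has taken different directions. Aharon and Tabrikian \cite{AT24} obtained an asymptotically tight bound from the weighted BCRB of \cite{BMZ87}. Aras \emph{et al.} \cite{ALPC19} removed the Fisher information of the prior when the prior is log-concave, and Young \cite{You26} enlarged the class of admissible priors. Jeong, Dytso and Cardone \cite{JDC24} characterized equality in the Ziv-Zakaï bound. On the side of upper bounds, the Brascamp-Lieb inequality \cite{BL76} controls the posterior variance by an inverse Hessian, but it says nothing for a flat posterior or a discontinuous estimand. We are not aware of a result that determines, for arbitrary models, what posterior Fisher information can certify.

Our starting point is that the TBCRB does not obey data processing. Suppose that side information $\zb$ is appended to the observation $\xb$. The MMSE can only decrease, so a lower bound for the new problem is a lower bound for the original one. For the classical BCRB this is useless, because the Bayesian information can only increase. The TBCRB, however, may go from zero to a fixed fraction of the MMSE. The reason is that $\zb$ can confine large values of the posterior information to rare outcomes, which weigh little once the information is inverted. Conditioning a Cramér-Rao bound on an auxiliary variable is an old idea \cite{MC78}, and is common in tracking \cite{HFR06}. There the variable is supplied by the model. Here we optimize over all of them, and denote the supremum by $\TB^{\star}$.

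We obtain three results for a square-integrable scalar function $g(\thb)$ of a parameter $\thb\in\R^{K}$. First, in every model,
\begin{equation*}
\tfrac19\,\MLC\leq\TB^{\star}\leq\MLC,
\end{equation*}
where $\MLC$ is the largest mean posterior variance that side information can leave on log-concave posteriors (Theorem~\ref{thm:main}). Second, $\MMSE\leq9\,\TB^{\star}$ whenever the posterior is log-concave, and also for a class of heavy-tailed posteriors (Theorem~\ref{thm:convex}). The constants in both statements are optimal for every $K$ (Theorem~\ref{thm:sharp}). Third, for $K=1$ and $g(\theta)=\theta$, an explicit integral determines $\TB^{\star}$ within a factor of nine (Theorem~\ref{thm:scalar}). In a time-delay problem, this locates the best threshold that any choice of side information can produce.

These theorems describe the reach of the method and do not provide a faster way of computing the MMSE, since our side information is built from $g$ and from the posterior. It is also known that the covariance inequality returns the MMSE if its generating function is unrestricted \cite[Sec.~III-C]{BFOC19}. In what follows, the generating function is always the ordinary posterior score, in the given coordinates.

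The proofs use several existing ideas: the view of side information as a splitting of the posterior (see, e.g., \cite{KG11}), the auxiliary variable of slice sampling \cite{Nea03}, Stein kernels \cite{Ste86,CP89}, and the localization method of Lovász and Simonovits \cite{LS93} in the form due to Fradelizi and Guédon \cite{FG04}. The main new step is to reveal a Stein kernel divided by an independent gamma variable of shape four.

Section~\ref{ssec:notation} fixes the notation and Section~\ref{sec:side} introduces side information. The converse is proved in Section~\ref{sec:converse}. Section~\ref{sec:cases} treats a scalar parameter and a vector estimand, Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} concludes.

\subsection{Notations, definitions and assumptions}\label{ssec:notation}

Vectors and matrices are in bold type. The observation $\xb$ takes values in a standard Borel space, $\thb$ takes values in $\R^{K}$, and their joint law is arbitrary. The posterior law is $\mu_{\xb}$, and its p.d.f., when there is one, is $p(\thb\,|\,\xb)$. We identify a law with its p.d.f. In addition:

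\noindent$\bullet$ Except in Section~\ref{ssec:vector}, $g:\R^{K}\to\R$ is a Borel function with $\E[g(\thb)^{2}]<\infty$. Its variance under a law $\mu$ is $\V_{\mu}[g]$, so that $\MMSE=\E[\V_{\mu_{\xb}}[g]]$. For a set $I$, $\V_{I}$ is the variance under the uniform law on $I$.

\noindent$\bullet$ A p.d.f. $q$ is \emph{regular} if it is continuous on $\R^{K}$ and $\sqrt q$ has a square-integrable weak gradient. If moreover $g\in L^{2}(q)$, we set
\begin{equation}
\Jb(q)\triangleq\int_{\{q>0\}}\frac{\nabla q\,\nabla q\T}{q}\dd\thb,
\qquad
\rb(q)\triangleq\int g\,\nabla q\dd\thb .
\end{equation}
The matrix $\Jb(q)$ is positive definite, as a p.d.f. cannot be invariant under the translations along a line. Since $\int\nabla q=\bm0$, adding a constant to $g$ leaves $\rb(q)$ unchanged.

\noindent$\bullet$ The Cramér-Rao value of such a $q$ is
\begin{equation}\label{eq:cr}
\CR(q)\triangleq\rb(q)\T\Jb(q)^{-1}\rb(q)
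=\max_{\vb\in\R^{K}}\bigl\{2\vb\T\rb(q)-\vb\T\Jb(q)\vb\bigr\}.
\end{equation}
For every other law we set $\CR=0$, following the convention that the bound vanishes when regularity fails. The Cauchy-Schwarz inequality gives $\CR(\mu)\leq\V_{\mu}[g]$. The TBCRB of \cite{BFOC19} is $\E[\CR(\mu_{\xb})]$.

\noindent$\bullet$ We set $\LC(\mu)\triangleq\V_{\mu}[g]$ if $\mu$ has a log-concave p.d.f. on $\R^{K}$ and $g\in L^{2}(\mu)$, and $\LC(\mu)\triangleq0$ otherwise.

\section{The tighter bound with side information}\label{sec:side}

\subsection{The optimized bound and the log-concave MMSE}

\begin{definition}
A \emph{side information} is a random variable $\zb$, with values in a standard Borel space, defined jointly with $(\xb,\thb)$. Writing $\mu_{\xb,\zb}$ for the law of $\thb$ given $(\xb,\zb)$, we set
\begin{equation}
\TB(\zb)\triangleq\E[\CR(\mu_{\xb,\zb})],\qquad
\TB^{\star}\triangleq\sup_{\zb}\TB(\zb),\qquad
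\MLC\triangleq\sup_{\zb}\E[\LC(\mu_{\xb,\zb})].
\end{equation}
We call $\MLC$ the \emph{log-concave MMSE}.
\end{definition}

By the law of total variance, both $\TB^{\star}$ and $\MLC$ are at most $\MMSE$. The second quantity involves no derivative. It measures the error that remains when a genie discloses just enough to make the posterior log-concave, for instance which of several separated lobes contains $\thb$.

\subsection{Side information as a splitting of the posterior}

Let $\mathcal P$ be the space of laws on $\R^{K}$ with the weak topology. A \emph{splitting} of $\mu\in\mathcal P$ is a law $\pi$ on $\mathcal P$ such that $\int\nu\,\pi(\mathrm d\nu)=\mu$. For a Borel function $F\geq0$ on $\mathcal P$, such as $\CR$ or $\LC$, let
\begin{equation}
F^{\star}(\mu)\triangleq\sup\Bigl\{\int F\dd\pi\ :\ \pi\text{ is a splitting of }\mu\Bigr\}.
\end{equation}
If a positive measure $\pi$ only satisfies $\int\nu\,\pi(\mathrm d\nu)\leq\mu$, we still have $\int F\dd\pi\leq F^{\star}(\mu)$, because the remainder can be added as one more component. The next lemma is standard and reduces our problem to a single posterior.

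\begin{lemma}\label{lem:split}
In every model, $\sup_{\zb}\E[F(\mu_{\xb,\zb})]=\E[F^{\star}(\mu_{\xb})]$. Consequently, if $G\geq0$ is Borel and $G\leq cF^{\star}$ on $\mathcal P$, then
\begin{equation}\label{eq:glue}
\sup_{\zb}\E[G(\mu_{\xb,\zb})]\leq c\,\sup_{\zb}\E[F(\mu_{\xb,\zb})].
\end{equation}
\end{lemma}

\begin{IEEEproof}
The law of $\mu_{\xb,\zb}$ given $\xb$ is a splitting of $\mu_{\xb}$, which gives one inequality. For the other, note that the pairs $(\mu,\pi)$ in which $\pi$ splits $\mu$ form a closed set. By the measurable selection theorem \cite[Props.~7.47 and 7.50]{BS78}, $F^{\star}$ is universally measurable, and for each $\varepsilon>0$ there are splittings $\pi_{\xb}$ of $\mu_{\xb}$, measurable in $\xb$ outside a null set, with $\int F\dd\pi_{\xb}\geq\min\{F^{\star}(\mu_{\xb})-\varepsilon,1/\varepsilon\}$. Draw $\xb$, then $\zb\in\mathcal P$ from $\pi_{\xb}$, then $\thb$ from $\zb$. The pair $(\xb,\thb)$ has the required law and $\mu_{\xb,\zb}=\zb$, which proves the identity.

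Applied to the model whose observation is $(\xb,\zb)$, the identity gives $\E[F^{\star}(\mu_{\xb,\zb})]=\sup_{\zb'}\E[F(\mu_{\xb,\zb,\zb'})]$. As $(\zb,\zb')$ is itself a side information, \eqref{eq:glue} follows.
\end{IEEEproof}

\section{A sharp converse}\label{sec:converse}

\subsection{Main results}

\begin{theorem}[Two-sided characterization]\label{thm:main}
For every joint law of $(\xb,\thb)$ with $\thb\in\R^{K}$, and every square-integrable scalar $g$,
\begin{equation}\label{eq:main}
\tfrac19\,\MLC\leq\TB^{\star}\leq\MLC .
\end{equation}
\end{theorem}

Hence, over any family of problems, side information can bring the TBCRB within a constant factor of the MMSE if and only if $\MLC/\MMSE$ is bounded away from zero. For log-concave posteriors this ratio is one. The factor of nine in fact holds for a larger class.

\begin{definition}
$\mathcal C_{K}$ is the class of p.d.f.s $p$ on $\R^{K}$ for which $p^{-1/(K+3)}:\R^{K}\to(0,+\infty]$ is convex.
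\end{definition}

This class contains the log-concave p.d.f.s and the multivariate Student p.d.f.s with at least three degrees of freedom. It is stable under truncation to a convex set.

\begin{theorem}[Reverse Cramér-Rao inequality]\label{thm:convex}
If $p(\cdot\,|\,\xb)\in\mathcal C_{K}$ for a.e. $\xb$, then, for every square-integrable scalar $g$,
\begin{equation}\label{eq:convex}
\TB^{\star}\leq\MMSE\leq9\,\TB^{\star}.
\end{equation}
\end{theorem}

Both theorems follow from four propositions about a single law.

\subsection{An upper bound by slicing}

\begin{proposition}\label{prp:slice}
For every $\mu\in\mathcal P$, $\CR(\mu)\leq\LC^{\star}(\mu)$.
\end{proposition}

\begin{IEEEproof}
We may assume that $\mu$ has a regular p.d.f. $q$, that $g\in L^{2}(q)$, and that $\rb(q)\neq\bm0$. Rotate the coordinates so that $\Jb(q)^{-1}\rb(q)$ lies along the last axis. With $\thb=(\wb,t)\in\R^{K-1}\times\R$ and $s\triangleq\partial_{t}\ln q$, we then have $\CR(q)=(\int gsq)^{2}/\int s^{2}q$.

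Let $0\leq f\leq q$ be continuous in $t$. For $0<y<f(\wb,t)$, let $I_{f}(\wb,t,y)$ be the connected component of $\{t':f(\wb,t')>y\}$ that contains $t$. For a.e. $\wb$, all these intervals are bounded and $g(\wb,\cdot)$ is square-integrable on them, because $\int(1+g^{2})q\dd t<\infty$. Define
\begin{equation}
W(f)\triangleq\iint\int_{0}^{f(\wb,t)}\V_{I_{f}(\wb,t,y)}[g(\wb,\cdot)]\dd y\dd t\dd\wb .
\end{equation}

We first show that
\begin{equation}\label{eq:slice}
\CR(q)\leq W(q).
\end{equation}
For a.e. $\wb$, $q(\wb,\cdot)$ is absolutely continuous. It equals $y$ at both ends of each component $I$ of $\{q(\wb,\cdot)>y\}$, so that $\int_{I}s\dd t=\ln y-\ln y=0$. Let $\bar g_{I}$ be the mean of $g(\wb,\cdot)$ over $I$. Writing $q=\int_{0}^{\infty}\mathbf 1_{\{q>y\}}\dd y$, we get
\begin{equation*}
\int gsq\dd\thb=\int\!\int_{0}^{\infty}\sum_{I}\int_{I}(g-\bar g_{I})\,s\dd t\dd y\dd\wb .
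\end{equation*}
By the Cauchy-Schwarz inequality, the square of the right side is at most $W(q)\int s^{2}q$. This is \eqref{eq:slice}.

It remains to thicken the intervals into boxes. Partition $\R^{K-1}$ into dyadic cubes $Q$ of side $2^{-n}$. For $\wb\in Q$, let $q_{n}(\wb,t)$ be the minimum of $q(\cdot,t)$ over the closure of $Q$ (if $K=1$, take $q_{n}=q$). Then $q_{n}$ is continuous in $t$ and increases to $q$ locally uniformly. Its level sets give
\begin{equation*}
q\geq q_{n}=\int_{0}^{\infty}\sum_{Q,I}\mathbf 1_{Q\times I}\dd y,
\end{equation*}
where $I$ runs over the components of $\{q_{n}(\wb,\cdot)>y\}$, $\wb\in Q$. The uniform law on a box is log-concave. Its variance is at least the mean of the conditional variances given $\wb$. Therefore $\LC^{\star}(q)\geq W(q_{n})$. Finally, whenever $0<y<q(\wb,t)$, the intervals $I_{q_{n}}(\wb,t,y)$ are defined for large $n$ and increase to $I_{q}(\wb,t,y)$. The corresponding variances converge for a.e. $\wb$, and Fatou's lemma yields $\liminf_{n}W(q_{n})\geq W(q)$.
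\end{IEEEproof}

\subsection{Construction of the side information}

In the next two propositions, $\mu$ has a p.d.f. in $\mathcal C_{K}$ and is supported in a compact convex set $D$, and $g$ is continuous with $\int g\dd\mu=0$. We call \emph{needle} the law of $\bm a+t\bm e$, where $\bm e$ is a unit vector and $t$ has p.d.f. $\ell(t)^{-4}$ on an interval $[0,T]$, for some affine function $\ell$ that is positive on $[0,T]$. The first proposition is a known form of localization.

\begin{proposition}\label{prp:needle}
There is a splitting $\pi$ of $\mu$ such that $\pi$-a.e. $\nu$ is a needle or a Dirac mass, and satisfies $\int g\dd\nu=0$.
\end{proposition}

\begin{IEEEproof}
Let $\sigma=-1/3$. A law $\nu$ is called $\sigma$-concave if
\begin{equation*}
\nu(\lambda A+(1-\lambda)B)\geq\bigl(\lambda\nu(A)^{\sigma}+(1-\lambda)\nu(B)^{\sigma}\bigr)^{1/\sigma}
\end{equation*}
for all $\lambda\in(0,1)$ and all compact sets $A,B$ of positive measure. By Borell's theorems \cite{Bor74,Bor75}, every law with a p.d.f. in $\mathcal C_{K}$ is $\sigma$-concave, and $\sigma$-concavity is preserved by weak limits. The set $\mathcal A$ of $\sigma$-concave laws $\nu$ on $D$ with $\int g\dd\nu\geq0$ is therefore compact and contains $\mu$.

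The theorem of Fradelizi and Guédon \cite[Th.~1]{FG04} states that an extreme point of the convex hull of $\mathcal A$ is either a Dirac mass, or a law on a segment whose p.d.f., raised to the power $\sigma/(1-\sigma)=-1/4$, is affine. This affine function cannot vanish at an endpoint, since the p.d.f. is integrable. Such a law is thus a needle.

By Milman's theorem, the extreme points of the closed convex hull of $\mathcal A$ belong to $\mathcal A$, so they are of these two types. By Choquet's theorem, $\mu$ is the barycenter of a law $\pi$ carried by them (see \cite{Phe01} for both). The numbers $\int g\dd\nu$ are nonnegative and have mean zero under $\pi$, so they vanish a.e.
\end{IEEEproof}

The second proposition constructs a random vector $\bb$, which will serve both as the side information and as the direction of differentiation. Identity \eqref{eq:ibp} says that $-S$ is a score in the direction $\bb$, with $\bb$ held fixed.

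\begin{proposition}\label{prp:gamma}
There are jointly distributed $\thb\sim\mu$, $\bb\in\R^{K}$ and $S\in\R$ such that
\begin{equation}\label{eq:ibp}
\E\bigl[\bb\T\nabla_{\thb}h(\thb,\bb)\bigr]=\E\bigl[S\,h(\thb,\bb)\bigr]
\end{equation}
for every compactly supported $C^{1}$ function $h$ on $\R^{K}\times\R^{K}$, and
\begin{equation}\label{eq:moments}
\E[S\,g(\thb)]=\tfrac13\V_{\mu}[g],\qquad\E[S^{2}]=\V_{\mu}[g].
\end{equation}
\end{proposition}

\begin{IEEEproof}
Draw $\nu$ from the splitting of Proposition~\ref{prp:needle}, then $\thb$ from $\nu$. It suffices to prove \eqref{eq:ibp} and \eqref{eq:moments} conditionally on $\nu$, with $\int g^{2}\dd\nu$ in place of $\V_{\mu}[g]$, and to average. If $\nu$ is a Dirac mass, then $g(\thb)=0$ and we take $\bb=\bm0$, $S=0$.

If $\nu$ is a needle, write $g(t)$ for $g(\bm a+t\bm e)$ and introduce the Stein kernel
\begin{equation}
\tau(t)\triangleq-\ell(t)^{4}\int_{0}^{t}g(u)\,\ell(u)^{-4}\dd u .
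\end{equation}
It is $C^{1}$, satisfies $(\tau\ell^{-4})'=-g\ell^{-4}$, and vanishes at $0$ and at $T$. Let $Y$ be independent of $(\nu,t)$, with p.d.f. $y^{3}e^{-y}/6$ on $y>0$, and set
\begin{equation}\label{eq:bS}
\bb\triangleq\frac{\tau(t)}{Y}\,\bm e,\qquad
S\triangleq\frac{g(t)}{Y}+\tau'(t)\Bigl(1-\frac3Y\Bigr).
\end{equation}
Neither quantity depends on the orientation chosen for the needle.

Let $\Phi(t,y)\triangleq h(\bm a+t\bm e,\tau(t)\bm e/y)$. By the chain rule,
\begin{equation*}
\bb\T\nabla_{\thb}h(\thb,\bb)=\frac{\tau(t)}{Y}\,\partial_{t}\Phi(t,Y)+\tau'(t)\,\partial_{y}\Phi(t,Y),
\end{equation*}
because the two terms that contain the gradient of $h$ in its second argument cancel. Integrate the first term by parts in $t$ and the second by parts in $y$. The boundary terms vanish, and all the terms are integrable since $\E[Y^{-2}]<\infty$. The results are $\E[g\Phi/Y]$ and $\E[\tau'(1-3/Y)\Phi]$, which proves \eqref{eq:ibp}.

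From $\E[Y^{-1}]=1/3$ and $\E[Y^{-2}]=1/6$, we obtain
\begin{equation*}
\E[S\,|\,t]=\frac g3,\qquad
\E[S^{2}\,|\,t]=\frac{g^{2}}6-\frac{g\tau'}3+\frac{\tau'^{2}}2 .
\end{equation*}
The first relation gives the first half of \eqref{eq:moments}. For the second half, put $\omega\triangleq\tau\ell'/\ell$, so that $g=4\omega-\tau'$. As $\ell'$ is constant,
\begin{equation*}
\bigl(\E[S^{2}\,|\,t]-g^{2}\bigr)\ell^{-4}
=\tfrac83\,(2\tau'\omega-5\omega^{2})\,\ell^{-4}
=\tfrac83\,\bigl(\tau^{2}\ell'\ell^{-5}\bigr)'.
\end{equation*}
The integral of the right side over $[0,T]$ is zero, because $\tau(0)=\tau(T)=0$.
\end{IEEEproof}

The shape of $Y$ comes from a short computation. On a uniform needle, a gamma variable of shape $k>2$ leads to $S=(k/Y-1)g$. The squared correlation between $S$ and $g$ is then $(k-2)/((k-1)(k+2))$, whose maximum is $1/9$, at $k=4$.

The law of $\thb$ given $\bb$ need not have a p.d.f. A small convolution makes it regular without loss in the limit.

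\begin{proposition}\label{prp:reverse}
If $p\in\mathcal C_{K}$ and $g\in L^{2}(p)$, then $\V_{p}[g]\leq9\,\CR^{\star}(p)$.
\end{proposition}

\begin{IEEEproof}
For a fixed splitting $\pi$ of $p$, the map $g\mapsto(\int\CR\dd\pi)^{1/2}$ is a seminorm dominated by the norm of $L^{2}(p)$. Hence $\CR^{\star}(p)^{1/2}$ is $1$-Lipschitz in $g$, and we may assume that $g$ is continuous.

The interior $\Omega$ of $\{p>0\}$ is convex and has probability one, and $p$ is continuous and positive on it. Let $D\subset\Omega$ be compact and convex, with probability $m>0$, and let $\mu\triangleq p\mathbf 1_{D}/m$. Subtract a constant from $g$ so that $\int g\dd\mu=0$, and take $(\thb,\bb,S)$ from Proposition~\ref{prp:gamma}. Let $\kappa$ be a p.d.f. supported in the ball of radius $\delta$ about the origin, with $\sqrt\kappa$ smooth. Define
\begin{equation}
q_{\bb}(\thb')\triangleq\E[\kappa(\thb'-\thb)\,|\,\bb],\qquad
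g_{\delta}(\thb)\triangleq\int g(\thb')\,\kappa(\thb'-\thb)\dd\thb' .
\end{equation}
Each $q_{\bb}$ is smooth and compactly supported. It is regular, since convolution does not increase the Fisher information of $\kappa$.

Apply \eqref{eq:ibp} to $h(\thb,\bb)=\kappa(\thb'-\thb)\chi(\bb)$, for all compactly supported $C^{1}$ functions $\chi$. Almost surely,
\begin{equation}\label{eq:condscore}
-\bb\T\nabla q_{\bb}(\thb')=\E[S\,\kappa(\thb'-\thb)\,|\,\bb],
\end{equation}
first for a countable dense set of $\thb'$, then for all $\thb'$ by continuity. By the Cauchy-Schwarz inequality, the square of \eqref{eq:condscore} is at most $q_{\bb}(\thb')\,\E[S^{2}\kappa(\thb'-\thb)\,|\,\bb]$. Integrating in $\thb'$, we find
\begin{equation*}
\bb\T\Jb(q_{\bb})\bb\leq\E[S^{2}\,|\,\bb],\qquad
-\bb\T\rb(q_{\bb})=\E[S\,g_{\delta}(\thb)\,|\,\bb].
\end{equation*}
The choice $\vb=-\bb/3$ in \eqref{eq:cr} now gives
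\begin{equation}\label{eq:ninth}
\E[\CR(q_{\bb})]\geq\tfrac23\E[S\,g_{\delta}(\thb)]-\tfrac19\E[S^{2}].
\end{equation}
As $\delta\to0$, $g_{\delta}\to g$ uniformly on $D$. By \eqref{eq:moments}, the right side of \eqref{eq:ninth} tends to $\V_{\mu}[g]/9$.

Fix $\varepsilon>0$. Since $\ln p$ is uniformly continuous on a neighborhood of $D$, for small $\delta$ we have
\begin{equation*}
m\,\E[q_{\bb}]=(p\mathbf 1_{D})*\kappa\leq(1+\varepsilon)\,p\quad\text{on }\R^{K}.
\end{equation*}
The mixture of the $q_{\bb}$ with total weight $m/(1+\varepsilon)$ is thus dominated by $p$, and $\CR^{\star}(p)\geq m\,\E[\CR(q_{\bb})]/(1+\varepsilon)$. Letting $\delta\to0$ and then $\varepsilon\to0$ yields $\CR^{\star}(p)\geq m\V_{\mu}[g]/9$. Finally, $m\V_{\mu}[g]\to\V_{p}[g]$ as $D$ increases to $\Omega$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:convex}]
Proposition~\ref{prp:slice} gives $\CR\leq\LC^{\star}$, and Proposition~\ref{prp:reverse} gives $\LC\leq9\,\CR^{\star}$. Two applications of \eqref{eq:glue} yield \eqref{eq:main}. Under the assumption of Theorem~\ref{thm:convex}, Proposition~\ref{prp:reverse} applies to a.e. posterior. By Lemma~\ref{lem:split}, $\MMSE\leq9\,\E[\CR^{\star}(\mu_{\xb})]=9\,\TB^{\star}$.
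\end{IEEEproof}

\subsection{Optimality of the constants}

A regular p.d.f. has to vanish at the edge of its support. The cost of this constraint is given by the following classical uncertainty inequality, of the type studied in \cite{CKN84}. We include the proof because we need its constant.

\begin{lemma}\label{lem:hardy}
Let $K=1$, and let $g(\theta)=\theta^{\alpha}$ for $\theta>0$, with $\alpha>-1/2$ and $\alpha\neq0$. For every regular $q$ that vanishes on $(-\infty,0]$,
\begin{equation}\label{eq:hardy}
\CR(q)\leq\Bigl(\frac{\alpha}{\alpha+2}\Bigr)^{2}\int g^{2}q\dd\theta .
\end{equation}
If $\alpha=1$, equality holds for $q(\theta)\propto\theta^{2}e^{-c\theta^{2}}\mathbf 1_{\{\theta>0\}}$, $c>0$.
\end{lemma}

\begin{IEEEproof}
We may assume $g\in L^{2}(q)$. Let $\psi\triangleq\sqrt q$. As $\psi(0)=0$, Hardy's inequality shows that $\psi/\theta$ is square-integrable. Each of the functions $\theta^{\alpha}\psi^{2}$ and $\psi^{2}/\theta$ has an integrable derivative on $(0,\infty)$ and is integrable against $\mathrm d\theta/\theta$. Both therefore tend to zero at $0$ and at $\infty$. Integration by parts gives
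\begin{equation*}
r(q)=2\int\theta^{\alpha}\psi\psi'=-\alpha\int\theta^{\alpha-1}\psi^{2},\qquad
\int\Bigl(\psi'-\frac\psi\theta\Bigr)^{2}=\int\psi'^{2}=\frac{J(q)}4 .
\end{equation*}
It follows that $\int\theta^{\alpha}\psi\,(\psi'-\psi/\theta)=r(q)(\alpha+2)/(2\alpha)$, and \eqref{eq:hardy} is the Cauchy-Schwarz inequality. For the p.d.f.s in the last statement, $\psi'-\psi/\theta=-c\theta\psi$, which is the case of equality.
\end{IEEEproof}

\begin{theorem}\label{thm:sharp}
For every $K\geq1$, none of the constants in \eqref{eq:main} and \eqref{eq:convex} can be improved, even among models with log-concave posteriors.
\end{theorem}

\begin{IEEEproof}
For a Gaussian posterior and a linear $g$, we have $\TB^{\star}=\MLC=\MMSE$. To treat the factor of nine, let the posterior be uniform on $(0,1)^{K}$, and let $g(\thb)=\theta_{1}^{\alpha}$ with $-1/2<\alpha<0$. Then
\begin{equation*}
\E[g^{2}]=\frac1{1+2\alpha},\qquad
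\MLC=\MMSE=\frac{\alpha^{2}}{(1+2\alpha)(1+\alpha)^{2}} .
\end{equation*}
Let $q$ be a regular p.d.f. supported in the closed cube, with $g\in L^{2}(q)$, and let $q_{1}$ be its first marginal. For every $\vb$, we have $v_{1}q_{1}'=\int\vb\T\nabla q\dd\theta_{2}\cdots\mathrm d\theta_{K}$. Hence $\vb\T\rb(q)=v_{1}r(q_{1})$ and, by the Cauchy-Schwarz inequality, $\vb\T\Jb(q)\vb\geq v_{1}^{2}J(q_{1})$. Thus $q_{1}$ is regular and $\CR(q)\leq\CR(q_{1})$. Averaging \eqref{eq:hardy} over any side information gives
\begin{equation*}
\frac{\TB^{\star}}{\MMSE}\leq\Bigl(\frac{1+\alpha}{2+\alpha}\Bigr)^{2},
\end{equation*}
which tends to $1/9$ as $\alpha\to-1/2$.
\end{IEEEproof}

\section{Scalar parameters and vector estimands}\label{sec:cases}

\subsection{Particular case: $K=1$ and $g(\theta)=\theta$}

In this case the supremum over side information can be replaced with an integral. For a p.d.f. $p$ on $\R$, let
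\begin{equation}\label{eq:u}
u(p)\triangleq\frac12\int_{0}^{\infty}h\int_{\R}\ \operatorname*{ess\,inf}_{\theta<t<\theta+h}p(t)\dd\theta\dd h .
\end{equation}

\begin{theorem}\label{thm:scalar}
Let $K=1$, $g(\theta)=\theta$ and $\E[\theta^{2}]<\infty$, and assume that the posterior has a p.d.f. With $U\triangleq\E[u(p(\cdot\,|\,\xb))]$,
\begin{equation}
\tfrac19\,U\leq\TB^{\star}\leq U .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $p_{*}(t)$ be the supremum of $\operatorname{ess\,inf}_{I}p$ over the open intervals $I\ni t$ with rational endpoints. This function is lower semicontinuous and is at most $p$ a.e. Its infimum over any open interval is the essential infimum of $p$ over that interval. Since $\frac12\int_{0}^{\lambda}h(\lambda-h)\dd h=\lambda^{3}/12$,
\begin{equation}\label{eq:ulevel}
u(p)=\int_{0}^{\infty}\sum_{I}\frac{|I|^{3}}{12}\dd y=\int_{0}^{\infty}\sum_{I}|I|\,\V_{I}[\theta]\dd y,
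\end{equation}
where $I$ runs over the components of $\{p_{*}>y\}$. As $\int_{0}^{\infty}\sum_{I}\mathbf 1_{I}\dd y=p_{*}\leq p$ a.e., we get $u(p)\leq\LC^{\star}(p)$. Lemma~\ref{lem:split} and Theorem~\ref{thm:main} then give $U\leq\MLC\leq9\,\TB^{\star}$.

For a regular $q$, \eqref{eq:slice} and \eqref{eq:ulevel} give $\CR(q)\leq u(q)$. Given $\xb$, the mixture of the regular components $\mu_{\xb,\zb}$ is dominated by $p(\cdot\,|\,\xb)$. An average of infima is at most the essential infimum of the average, so $\E[\CR(\mu_{\xb,\zb})\,|\,\xb]\leq u(p(\cdot\,|\,\xb))$ for every $\zb$.
\end{IEEEproof}

If the infimum in \eqref{eq:u} is replaced with $\min\{p(\theta),p(\theta+h)\}$, then $U$ becomes the Ziv-Zakaï bound without valley filling \cite{BSEV97}. This identifies the difference between the two methods. A binary test needs the posterior to be large at two distant points. A Cramér-Rao argument, whatever the side information, needs it to be large on the whole segment between them.

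\subsection{Vector estimands}\label{ssec:vector}

Let $\bm g:\R^{K}\to\R^{L}$ be square-integrable. A weighted MSE is a sum of scalar MSEs. Applying Theorem~\ref{thm:convex} to each term, with its own side information, gives a lower bound within a factor of nine for every $L$. One may instead ask for a single $\zb$ that serves all directions. Let $\mathbf{TBCRB}(\zb)$ and $\mathbf{MMSE}$ be the $L\times L$ matrices whose quadratic forms at $\bm c$ are the scalar quantities for $\bm c\T\bm g$. For general $\bm g$, the price of a single $\zb$ is of order $L$.

\begin{proposition}\label{prp:vector}
If $p(\cdot\,|\,\xb)\in\mathcal C_{K}$ for a.e. $\xb$, then for every $\varepsilon>0$ there is a $\zb$ with $\mathbf{TBCRB}(\zb)\succeq\mathbf{MMSE}/(9L+\varepsilon)$. For nonlinear $\bm g$, the factor $9L$ cannot in general be replaced with one smaller than $L/20$.
\end{proposition}

\begin{IEEEproof}
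Since $\bm0\preceq\mathbf{TBCRB}(\zb)\preceq\mathbf{MMSE}$, we may discard the kernel of $\mathbf{MMSE}$ and assume $\mathbf{MMSE}=\bm I$. The matrices $\mathbf{TBCRB}(\zb)$ form a bounded set. It is convex, because one can choose at random between two side informations and reveal the choice. A matrix $\bm A\succeq\bm0$ of unit trace has an eigenvalue at least $1/L$, so Theorem~\ref{thm:convex} gives $\sup_{\zb}\mathrm{tr}[\bm A\,\mathbf{TBCRB}(\zb)]\geq1/(9L)$. The minimax theorem proves the first claim.

For the second, let the posterior be uniform on $(0,1)$, and let $g_{j}(\theta)=\sqrt2\cos(2\pi2^{j}\theta)$ for $j=1,\ldots,L$. Then $\mathbf{MMSE}=\bm I$. Fix a unit vector $\bm c$ and an interval $I$, and split $\bm c\T\bm g$ into two parts. The terms with $2^{j}|I|<1$ add up to a function with Lipschitz constant at most $2\pi\sqrt{8/3}/|I|$, whose standard deviation on $I$ is at most $2\pi\sqrt{8/3}/\sqrt{12}<3$. The other terms add up to a function with a period at most $|I|$ and mean square at most one over a period, so its mean square on $I$ is at most two. Hence $\V_{I}[\bm c\T\bm g]\leq(3+\sqrt2)^{2}<20$.

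By \eqref{eq:slice}, the Cramér-Rao matrix of any regular component has norm at most $20$. It has rank at most one, because $K=1$. Therefore $\mathrm{tr}[\mathbf{TBCRB}(\zb)]\leq20$ for every $\zb$, whereas $\mathrm{tr}[\mathbf{MMSE}]=L$.
\end{IEEEproof}

\section{Study of three examples}\label{sec:examples}

\subsection{Exponential families and the variance of a Gaussian sample}

In an exponential family with a log-concave prior on the natural parameter, and in particular with a standard conjugate prior, the posterior of that parameter is log-concave. Exact efficiency then holds only for special estimands \cite[Sec.~IV-C]{BFOC19}, while Theorem~\ref{thm:convex} applies to every square-integrable scalar estimand.

Allowing a nonlinear $g$ also lets one choose the coordinates in which the bound is computed. In the example of \cite[Sec.~V]{BFOC19}, $\xb$ consists of $N$ centered Gaussian samples whose variance $\sigma^{2}$ has a beta$(a,a)$ prior. With $\theta\triangleq\ln\sigma^{2}$ and $g(\theta)=e^{\theta}$,
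\begin{equation}
p(\theta\,|\,\xb)\propto e^{(a-N/2)\theta}\,(1-e^{\theta})^{a-1}\exp\Bigl(-\frac{\xb\T\xb}2\,e^{-\theta}\Bigr),\qquad\theta<0 .
\end{equation}
This p.d.f. is log-concave for $a\geq1$. In these coordinates, $\TB^{\star}\geq\MMSE/9$ for every $N$ and every $a\geq1$. For $1\leq a\leq2$ the posterior is not regular at $\theta=0$, and the TBCRB without side information is zero.

\subsection{Endpoint estimation: an exact value}

Let $\theta$ have an exponential prior of rate $\lambda$, and let $x_{n}=\theta-e_{n}$, $n=1,\ldots,N$, where the $e_{n}$ are independent standard exponential variables, independent of $\theta$. The posterior is exponential with rate $N+\lambda$ and starts at $\max\{0,x_{1},\ldots,x_{N}\}$. For $g(\theta)=\theta$, we have $\MMSE=(N+\lambda)^{-2}$, and the TBCRB without side information is again zero.

\begin{proposition}\label{prp:exp}
In this model, $\TB^{\star}=\frac29\,\MMSE$ for every $N$, and the supremum is attained.
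\end{proposition}

\begin{IEEEproof}
After a translation and a change of scale, the posterior is $e^{-\theta}$ on $\theta>0$. Lemma~\ref{lem:hardy} with $\alpha=1$ bounds the value of every splitting by $\frac19\int_{0}^{\infty}\theta^{2}e^{-\theta}\dd\theta=\frac29$. The function $v\mapsto e^{-\sqrt v}/v$ is completely monotone, as a product of two such functions, and vanishes at infinity. By Bernstein's theorem, there is a positive measure $\eta$ on $(0,\infty)$ such that $e^{-\theta}=\int\theta^{2}e^{-c\theta^{2}}\eta(\mathrm dc)$. Every component of this splitting achieves equality in \eqref{eq:hardy}.
\end{IEEEproof}

\subsection{Time-delay estimation and the threshold effect}

Let $\theta$ be uniform on $[0,T]$ and $g(\theta)=\theta$. We observe a rectangular pulse of unit duration in white Gaussian noise,
\begin{equation}
\mathrm dx(t)=\sqrt\rho\;\mathbf 1_{[\theta,\theta+1]}(t)\dd t+\mathrm dB(t),\qquad0\leq t\leq T+1,
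\end{equation}
where $B$ is a standard Brownian motion and $\rho$ is the signal-to-noise ratio. We let $T\to\infty$ with $\rho=\gamma\ln T$. The \emph{threshold} of an error or of a bound is the supremum of the values of $\gamma$ for which it grows at least like a positive power of $T$.

\begin{proposition}\label{prp:delay}
For every $\gamma>0$,
\begin{equation}\label{eq:exponent}
\lim_{T\to\infty}\frac{\ln\TB^{\star}}{\ln T}=\max\Bigl\{0,\ 2-\frac\gamma2-\sqrt{2\gamma}\Bigr\}.
\end{equation}
The threshold of $\TB^{\star}$ is therefore $\gamma=8-4\sqrt3\approx1.07$.
\end{proposition}

\begin{IEEEproof}
By Theorem~\ref{thm:scalar}, it suffices to study $U$. The likelihood ratio with respect to noise alone is $\Lambda(t)=\exp(\sqrt\rho\,Z(t)-\rho/2)$, with $Z(t)\triangleq x(t+1)-x(t)$. Let $\E_{\mathrm n}$ denote expectation under noise alone, for which $Z$ is a centered stationary Gaussian process of unit variance. Then
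\begin{equation}\label{eq:Udelay}
U=\frac12\int_{0}^{T}h\Bigl(1-\frac hT\Bigr)m(h)\dd h,\qquad
m(h)\triangleq\E_{\mathrm n}\Bigl[\min_{0\leq t\leq h}\Lambda(t)\Bigr]\leq1,
\end{equation}
and $m$ is nonincreasing.

We begin with the lower bound. The maximum of $Z$ over a unit interval has a finite mean and is sub-Gaussian with variance parameter one \cite[Ch.~5]{BLM13}. Covering $[0,T]$ by unit intervals gives $\E_{\mathrm n}[\max_{[0,T]}Z]\leq\sqrt{2\ln\lceil T\rceil}+O(1)$. By symmetry and Jensen's inequality,
\begin{equation*}
U\geq\frac{T^{2}}{12}\,m(T)\geq T^{2-\gamma/2-\sqrt{2\gamma}+o(1)}.
\end{equation*}
Moreover, $m(h)$ is the mean of $\min_{[0,h]}\Lambda/\Lambda(0)$ when $\theta=0$. Under that hypothesis, $\ln(\Lambda(t)/\Lambda(0))$ is distributed on $[0,1]$ as the process $\sqrt{2\rho}\,B(t)-\rho t$. For $\rho\geq1$, $m(1/\rho)$ is thus a positive constant. It follows that $U\geq c\rho^{-2}=T^{o(1)}$ for some $c>0$.

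For the upper bound, fix $\varepsilon\in(0,1)$. The values $h\leq T^{\varepsilon}$ contribute at most $T^{2\varepsilon}$ to \eqref{eq:Udelay}. Let $h=T^{\beta}$ with $\varepsilon\leq\beta\leq1$, let $n=\lfloor h\rfloor$, and let $M_{n}$ be the largest of the independent standard Gaussian variables $-Z(0),\ldots,-Z(n-1)$. With $a_{n}\triangleq\sqrt{2(1-\varepsilon)\ln n}$, we have $\Pr(M_{n}<a_{n})\leq\exp(-n^{\varepsilon/2})$ for large $n$. Since $\E_{\mathrm n}[e^{-2\sqrt\rho M_{n}}]\leq e^{2\rho}$, the Cauchy-Schwarz inequality yields
\begin{equation*}
m(h)\leq e^{-\rho/2}\,\E_{\mathrm n}\bigl[e^{-\sqrt\rho M_{n}}\bigr]
\leq e^{-\rho/2}\Bigl(e^{-\sqrt\rho\,a_{n}}+e^{\rho}\exp\bigl(-\tfrac12n^{\varepsilon/2}\bigr)\Bigr).
\end{equation*}
The last term decays faster than any power of $T$. Hence, uniformly in $\beta$,
\begin{equation*}
h^{2}m(h)\leq T^{2\beta-\gamma/2-\sqrt{2\gamma(1-\varepsilon)\beta}+o(1)}.
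\end{equation*}
The exponent is convex in $\beta$, so it is at most the larger of its values at $\beta=0$ and $\beta=1$. Integration against $\mathrm dh/h$ only adds a factor $\ln T$. Letting $\varepsilon\to0$ proves \eqref{eq:exponent}.
\end{IEEEproof}

With side information, a Cramér-Rao bound can thus display a threshold, at a signal-to-noise ratio of order $\ln T$. It cannot place it correctly. Two pulses more than one time unit apart are confused with probability $T^{-\gamma/4+o(1)}$, so the Ziv-Zakaï bound \cite{BSEV97} gives $\MMSE\geq T^{2-\gamma/4+o(1)}$. The threshold of the MMSE is therefore at least $8$, which exceeds $8-4\sqrt3$ by more than $8.7$~dB. For $0<\gamma<8$, the ratio $\MMSE/\TB^{\star}$ grows at least like a power of $T$. This also shows that Theorem~\ref{thm:convex} needs an assumption on the shape of the posterior.

\section{Concluding remarks}\label{sec:conclusion}

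For a square-integrable scalar estimand, the TBCRB optimized over side information equals the log-concave MMSE up to a factor of nine, in every model, and this factor is optimal. When the posterior is log-concave, hard constraints, discontinuous likelihoods, nuisance parameters and short records together cost at most a factor of three in root MSE, provided the side information is well chosen. No other lower bound can then improve on the optimized TBCRB by more than that. The part of the MMSE that exceeds the log-concave MMSE is out of reach of the TBCRB for every choice of side information, as the time-delay example illustrates.

Two questions about linear estimands are not settled here. For a scalar linear $g$ and log-concave posteriors, Theorem~\ref{thm:convex} and Proposition~\ref{prp:exp} only place the best constant between $9/2$ and $9$. For $\bm g(\thb)=\thb$, Proposition~\ref{prp:vector} gives a single side information that loses a factor of about $9K$ in the matrix order. The example showing that this order is necessary is nonlinear, and we do not know whether a factor independent of $K$ is possible in the linear case.

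\end{document}
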